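# Safe Switching with Optimal Logarithmic Regret: LQR Setting with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an externally forced switched system, an outside agent names the next mode and the controller decides when to enter it. We determine the cost of learning to operate such a system when both system matrices of every mode are unknown. Existing regret bounds grow at least as the square root of the number $n$ of switches, and their benchmark keeps one Riccati gain per mode. We compete with the best causal policy, which may use nonlinear feedback and state-dependent switching times. Under Gaussian noise, Markov requests and a safe dwell-time window, the optimal regret is $c_*\ln n$ for almost every plant, with a constant $c_*>0$ that we identify. The reason is that preparing optimally for a switch excites every unknown parameter. A certainty-equivalent algorithm attains this constant, switches safely with high probability, and injects noise only finitely often. No learner improves on the constant on a set of plants of positive measure.

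## I. Introduction

Learning an unknown linear quadratic regulator (LQR) over $T$ steps costs regret of order $\sqrt T$ [3], [4]. The obstruction is that the optimal feedback $u=Kx$ reveals only $A+BK$, so the remaining information must be bought with suboptimal inputs. A switched system seems harder still. Each mode must be learned separately, and fast switching can destabilize the state.

Chekan and Langbort [1] posed the learning problem for externally forced switching. The next mode is announced at each switch, and the controller chooses its inputs and the time of the next switch. It seeks minimum cost while keeping the state norm under control. Since the known-model optimum is a nonconvex hybrid problem, they replace it by a benchmark that uses the discrete algebraic Riccati equation (DARE) gain of each mode. Against this benchmark they state a regret bound of $\mathcal O(|\mathcal M|\sqrt n)$. The later treatment [2] gives $\tilde{\mathcal O}(|\mathcal M|^{1/4}n^{3/4}+n_m)$, where $n_m$ counts malignant switches.

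We ask how much it costs to learn the optimal policy itself. Following [1], we write $M\bar S$ for known modes and an unknown sequence, and $\bar M\bar S$ when both are unknown. Our main contributions are the following.

- For every choice of positive definite costs, the optimal $M\bar S$ policy is persistently exciting at almost every plant (Theorem 1).
- One algorithm is safe and has regret $(c_*+o(1))\ln n$ against the best causal policy at almost every plant (Theorems 2 and 3).
- The constant $c_*$ is positive and optimal (Theorem 4). In contrast, a policy with one fixed gain per mode cannot have sublinear regret (Corollary 1).

For a single mode, logarithmic or polylogarithmic regret is known when one system matrix is given [5], [6], and for some singular input penalties [7]. Liu [8] characterizes when it is possible in affine families. For an invertible state matrix, his criterion requires identifiability under the optimal feedback, which fails when $A$ and $B$ are unrestricted. For Markov jump systems with both matrices unknown, the bound of [9] is $\tilde{\mathcal O}(\sqrt T)$.

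The closest idea is the self-exploration of episodic finite-horizon LQ control, found by Basei, Guo, Hu and Zhang [10]. There, a prescribed terminal cost makes the gain vary in time. Wang et al. [11] obtain logarithmic regret for nonlinear systems by assuming an exciting optimal policy. Our problem has no resets, the terminal cost of an epoch is an implicit nonsmooth function, and excitation has to be proved.

At the technical level, we combine a rigidity property of the state–costate equations with Alexandrov's theorem, which replaces smoothness assumptions on the policy. Sharp logarithmic constants and information-triggered probing go back to Lai's work on self-tuning regulation [12]. The form of our constant, a Hessian paired with an inverse information matrix, is familiar from task-oriented identification [13]. The lower bound follows Le Cam's principle that superefficiency is confined to null sets [14].

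Our model is narrower than that of [1] in three respects: the noise is Gaussian, the requests have a known Markov law, and the dwell-time window is prescribed. The guarantees are asymptotic and depend on the plant. They assume that the known-model planning problem is solved exactly.

**Paper Structure.** Section II formulates the problem and Section III treats known modes. Section IV introduces the estimator and the regret. Section V presents the algorithm and Section VI its guarantees. All proofs are in the Appendix.

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\underline\lambda$ the least eigenvalue. Parameters are treated as vectors in quadratic forms. "Almost every" (a.e.) refers to Lebesgue measure unless stated otherwise.

## II. Problem Statement and Formulation

Let $\mathcal M$ be a finite set of at least two modes. While mode $i$ is active,

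$$x_{t+1}=A_ix_t+B_iu_t+w_{t+1},\qquad c_t=x_t^\top Q_ix_t+u_t^\top R_iu_t. \tag{1}$$

Here $x_t\in\mathbb R^d$ is observed and $u_t\in\mathbb R^m$, with $1\le m\le d$. The matrices $Q_i,R_i\succ0$ are known, and $\alpha_0=\min_i\underline\lambda(Q_i)$. The unknown plant is $\theta=(\theta_i)_{i\in\mathcal M}$, where $\theta_i=(A_i,B_i)$. We write $z_t=(x_t,u_t)$.

**Assumption 1.** The $w_t$ are independent $\mathcal N(0,I)$ vectors. The requests $i_0,i_1,\dots$ form an irreducible Markov chain, independent of the noise, with known transition matrix $\Pi$ and $\Pi_{ii}=0$. The values $x_0,i_0,i_1$ are fixed.

Epoch $k$ occupies the times $T_k\le t<T_{k+1}$ and runs in mode $i_k$, with $T_0=0$. The request $i_{k+1}$ is revealed at $T_k$. At time $t$ the controller selects $a_t=(u_t,b_t)$, where $b_t=1$ ends the epoch after this step and $b_t=0$ continues it. For given integers $\tau_1\ge\tau_0\ge2d$, it must ensure that

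$$\tau_0\le T_{k+1}-T_k\le\tau_1 . \tag{2}$$

A *policy* is any causal, possibly randomized, rule that obeys (2). The full state is $s=(x,q)$. Its discrete part $q=(i,j,l)$ records the active mode, the request and the time already spent in the epoch. Let $\mathcal F_t$ be the history up to $s_t$.

**Definition 1** (following [1], [2]). Fix $\bar\alpha\in(0,1)$. Switching is *$(\bar\alpha,\beta)$-safe* if, for all $k$,

$$\mathbb E\big[|x_{T_{k+1}}|^2\mid\mathcal F_{T_k}\big]\le\bar\alpha|x_{T_k}|^2+\beta . \tag{3}$$

Let $\kappa(\theta)$ be the infimum of the numbers $\kappa$ for which some gains $K_i$ satisfy

$$\sum_{t\ge0}e_t^\top(Q_i+K_i^\top R_iK_i)e_t\le\kappa\alpha_0|e_0|^2,\qquad e_{t+1}=(A_i+B_iK_i)e_t. \tag{4}$$

This must hold along every allowed path of discrete states, from every starting state, with $i$ the mode active at time $t$.

**Assumption 2.** Gains $K_i^0$ are known, and $\theta$ lies in the set $\Theta$ defined by the following conditions for all $i$.

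1. $A_i$ is invertible and $B_i$ has rank $m$. For no $\sigma\in\mathbb C$ do the equations $A_ix=\sigma x$, $\lambda=Q_ix+\sigma A_i^\top\lambda$, $B_i^\top\lambda=0$ have a nonzero solution $(x,\lambda)$.
2. $\|(A_i+B_iK_i^0)^{\tau_1}\|^2<\bar\alpha$.
3. $\tau_0>\kappa(\theta)\ln(\kappa(\theta)/\bar\alpha)$.

Condition 1 excludes only a closed null set. Its last part is an observability rank test (Appendix B), which holds for generic $B_i$ when $A_i$ is diagonal with distinct entries in $(0,1)$. Condition 2 is the usual stabilizing-gain assumption. Condition 3 is a Lyapunov dwell-time bound of the kind used in [1].

Deadbeat gains bound $\kappa(\theta)$ independently of the window. Hence any plant that satisfies Condition 1 and is stabilized by the $K_i^0$ belongs to $\Theta$ once $\tau_0$ is large enough. Moreover, (4) implies uniform exponential decay, so it survives small changes of $\theta$ with a slightly larger $\kappa$. Thus $\Theta$ is open.

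## III. Solution for the $M\bar S$ Setup

### A. The optimal policy

An action $a=(u,b)$ in state $s$ determines $\zeta=(y,q,b)$, where $y=\theta_iz$. The next state then has a density $p_\zeta$: its continuous part is $\mathcal N(y,I)$, and its discrete part follows the protocol above. Write $\tilde f(\zeta)=\int p_\zeta f$. The Bellman equation for the average cost $g_\theta$ per switch is

$$h_\theta(s)=\min_aL_\theta(s,a),\qquad L_\theta(s,a)=c(s,a)-bg_\theta+H_\theta(\zeta),\qquad H_\theta=\tilde h_\theta . \tag{5}$$

The loss of an action is

$$\Delta_\theta(s,a)=L_\theta(s,a)-h_\theta(s)\ge0. \tag{6}$$

Let $J_n^*(\theta)$ be the least expected cost of $n$ epochs over all policies that know $\theta$ and $n$.

**Proposition 1.** *For every $\theta\in\Theta$, equation (5) has a solution of quadratic growth whose minimizer $\pi_\theta(s)$ is unique for a.e. $s$. The policy $\pi_\theta$ is $(\bar\alpha,\beta)$-safe for some $\beta$ and has a stationary law $\mu_\theta$. Both its expected cost over $n$ epochs and $J_n^*(\theta)$ equal $ng_\theta+\mathcal O(1)$.*

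Imposing (3) with this $\beta$ therefore changes the benchmark only by a bounded amount. If $\tau_0=\tau_1$, then (5) reduces to coupled Riccati equations. Otherwise $h_\theta$ may have kinks and $\pi_\theta$ may be discontinuous. We fix a version of $\pi_\theta(s)$ that is Borel in $(\theta,s)$.

### B. Self-excitation

**Definition 2.** A pair $(i,j)$ with $\Pi_{ij}>0$ is *degenerate* if there is $v\ne0$ such that, under $\pi_\theta$, $v^\top z=0$ for a.e. $x$ at each of the discrete states $(i,j,0),\dots,(i,j,d)$. A plant with no degenerate pair is *self-exciting*.

**Theorem 1.** *Almost every $\theta\in\Theta$ is self-exciting. More precisely:*

*(a) If $(i,j)$ is degenerate, then $h_\theta(x,i,j,0)-x^\top P_ix$ is invariant under translation along some vector $p\neq0$. Here $P_i$ is the stabilizing DARE solution of mode $i$.*

*(b) Among the plants in $\Theta$ obtained from a given one by multiplying $B_j$ by a positive scalar, at most $d$ make $(i,j)$ degenerate.*

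The law $\mu_\theta$ has a positive density at every discrete state with $l<\tau_0$. A self-exciting plant therefore satisfies

$$\Sigma_i:=\mathbb E_{\mu_\theta}\big[zz^\top\mathbf 1\{\text{mode }i\}\big]\succ0\qquad\text{for all }i .$$

## IV. Preliminaries for the $\bar M\bar S$ Setup

### A. System identification

With sums over the times $r<t$ spent in mode $i$, define

$$V_t^i=\sum z_rz_r^\top,\qquad \hat\theta_{t,i}=\Big(\sum x_{r+1}z_r^\top\Big)(V_t^i)^{-1}.$$

Put $\underline\lambda_t=\min_i\underline\lambda(V_t^i)$, and set $\hat\theta_t=0$ if $\underline\lambda_t=0$. The Fisher information per step under $\pi_\theta$ is given by $\delta^\top\mathcal I_\theta\delta=\sum_i\operatorname{Tr}(\delta_i\Sigma_i\delta_i^\top)$.

### B. The cost of a wrong model

**Proposition 2.** *For a.e. $\theta\in\Theta$ there is a nonzero matrix $\Gamma_\theta\succeq0$ such that*

$$\int\Delta_\theta\big(s,\pi_{\theta+\delta}(s)\big)\,\mu_\theta(ds)=\tfrac12\delta^\top\Gamma_\theta\delta+o(|\delta|^2). \tag{7}$$

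This expansion accounts for wrong switching times as well as wrong inputs. By Theorem 1, for a.e. plant we can define

$$c_*(\theta)=\tfrac12\operatorname{Tr}\big(\Gamma_\theta\,\mathcal I_\theta^{-1}\big)\in(0,\infty). \tag{8}$$

### C. Regret definition

A *learner* is a policy that depends on neither $\theta$ nor $n$. Its regret is

$$\mathcal R_n(\theta)=\mathbb E_\theta\sum_{t<T_n}c_t-J_n^*(\theta).$$

## V. Problem Solution for the $\bar M\bar S$ Setup

### A. Overview

The algorithm acts optimally for its current estimate. It falls back on the known gains when the state is very large or the data are insufficient. We call these two kinds of epoch *greedy* and *guarded*.

### B. Main steps of Algorithm 1

**Algorithm 1.** At the start $T=T_k$ of each epoch, receive $i_{k+1}$ and proceed as follows.

1. If $k=0$, or $|x_T|>T$, or $\underline\lambda_{T-1}<\sqrt T$, run a guarded epoch. Apply $u_t=K^0_{i_k}x_t+\eta_t$ for $\tau_1$ steps, with independent $\eta_t\sim\mathcal N(0,I)$.
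2. Otherwise run a greedy epoch. At each step take $(u_t,b_t)=\pi_{\hat\theta_{t-1}}(s_t)$, projecting $u_t$ onto the ball of radius $t(1+|x_t|)$. If $\hat\theta_{t-1}\notin\Theta$, take $u_t=0$ and switch only if (2) requires it.

## VI. Analysis and Guarantees

### A. Stability analysis

**Theorem 2.** *For every $\theta\in\Theta$, Algorithm 1 keeps every moment of $z_t$ bounded in $t$. There are a constant $\beta$ and random variables $\varepsilon_k\ge0$ with $C_0:=\sum_k\mathbb E\varepsilon_k<\infty$ such that*

$$\mathbb E\big[|x_{T_{k+1}}|^2\mid\mathcal F_{T_k}\big]\le\bar\alpha|x_{T_k}|^2+\beta+\varepsilon_k .$$

*In particular, with probability at least $1-\epsilon$, (3) holds for all $k$ with the constant $\beta+C_0/\epsilon$.*

### B. Regret bound analysis

**Theorem 3.** *For a.e. $\theta\in\Theta$, Algorithm 1 has a finite expected number of guarded epochs, and*

$$\lim_{n\to\infty}\frac{\mathcal R_n(\theta)}{\ln n}=c_*(\theta).$$

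**Theorem 4.** *Every learner, safe or not, satisfies*

$$\limsup_{n\to\infty}\frac{\mathcal R_n(\theta)}{\ln n}\ge c_*(\theta)\qquad\text{for a.e. }\theta\in\Theta .$$

**Corollary 1.** *At a self-exciting plant, every policy that uses one fixed gain per mode has $\limsup_n\mathcal R_n/n>0$. This includes the true DARE gains, with any switching rule that obeys (2).*

## VII. Conclusion

For almost every plant with a safe dwell-time window, the optimal switching policy supplies all the excitation needed to learn it. The optimal regret is $c_*\ln n$, and certainty equivalence attains it. The analysis leaves open adversarial requests, efficient solution of (5), and windows so short that (3) becomes an active constraint.

## Appendix: Further Analysis

Write $W_k(s)=1+|x|^k$, $\Delta_t=\Delta_\theta(s_t,a_t)$ and $D_T=\sum_{t<T}\mathbb E\Delta_t$. We drop the subscripts $\theta$ and $i$ when they are clear. The symbol $\mu$ also denotes the stationary law of $(s,a)$ or of $\zeta$.

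Constants $C$ may change from line to line. In Lemmas 1–4 they are uniform on a small ball in $\Theta$. On that ball we fix gains and a number $\kappa$ that satisfy (4) and $\kappa e^{-\tau_0/\kappa}<\bar\alpha$. Fix also a pair $(i^\circ,j^\circ)$ with $\Pi_{i^\circ j^\circ}>0$, and let $\nu$ be uniform on $\{|x|\le1\}\times\{(i^\circ,j^\circ,1)\}$.

### A. The Bellman equation

**Lemma 1.** *Equation (5) has a solution with $\nu h=0$ and $0\le g\le C$, such that $h-\kappa\alpha_0|x|^2$ is concave in $x$ and*

$$\alpha_0|x|^2-C\le h\le\kappa\alpha_0|x|^2+C,\qquad|\nabla h|\le CW_1,\qquad\Delta\ge|u|^2/C-CW_2 . \tag{9}$$

*Proof.* Let $J$ be the optimal cost when epoch $k$ is discounted by $\gamma^k$. The gains in (4) give $J\le C|x|^2+C/(1-\gamma)$, and $J$ satisfies the discounted Bellman equation.

Given a policy from $(x,q)$, construct policies from $(x\pm e_0,q)$ by keeping its switching decisions and adding $\pm K_ie_t$ to its inputs. These are causal, since the noise can be recovered from the states. Their states are $x_t\pm e_t$, so the parallelogram law and (4) give

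$$J(x+e,q)+J(x-e,q)-2J(x,q)\le2\kappa\alpha_0|e|^2 . \tag{10}$$

Thus $J-\kappa\alpha_0|x|^2$, being locally bounded, is concave. Since $J$ is even in $x$, also $J(x,q)\le J(0,q)+\kappa\alpha_0|x|^2$.

Let $J_{\min}=\inf J$. The Bellman equation gives

$$J\ge\alpha_0|x|^2+\gamma J_{\min}\ge\alpha_0|x|^2+J_{\min}-C.$$

Hence the infimum is attained at some $(x^*,q^*)$ with $|x^*|\le C$. By (10), $J(x,q^*)\le J_{\min}+C|x-x^*|^2$. From $(0,q)$, use the gains $K_i$ and dwell time $\tau_1$ until $q^*$ is reached. The expected cost and the final second moment are bounded, so $J(0,q)\le J_{\min}+C$.

Therefore $J-J_{\min}$ obeys the first bounds in (9), uniformly in $\gamma$. Concavity then gives the gradient bound. Let $\gamma\uparrow1$ along a subsequence on which $J-J_{\min}$ converges locally uniformly and $(1-\gamma)J_{\min}\to g$. The limit solves (5). A bounded shift gives $\nu h=0$, and the last bound in (9) follows from $H\ge-C$. ∎

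Let $N_k=1+\sum|w_{t+1}|^2$ and $\Delta^{(k)}=\sum\Delta_t$, with sums over epoch $k$, and put $w_0=0$.

**Lemma 2.** *There are $\alpha_1<\bar\alpha$ and $\rho<1$ such that every trajectory satisfies*

$$|x_{T_{k+1}}|^2\le\alpha_1|x_{T_k}|^2+C(N_k+\Delta^{(k)}),\qquad\sum_{T_k\le t<T_{k+1}}|z_t|^2\le C(|x_{T_k}|^2+N_k+\Delta^{(k)}), \tag{11}$$

*and, from any initial state,*

$$|z_t|^2\le C\rho^t|x_0|^2+C\sum_{r\le t}\rho^{t-r}(1+|w_r|^2+\Delta_r). \tag{12}$$

*Proof.* Let $h_t=h(s_t)$, and let $h^-_{t+1}$ be the average of $h(x_{t+1},q')$ over the next discrete state $q'$. Inside an epoch, $h^-_{t+1}=h_{t+1}$. The gradient bound and $|y_t|^2\le Cc_t$ give, for every $\epsilon>0$,

$$h^-_{t+1}\le H(\zeta_t)+\epsilon c_t+C_\epsilon(1+|w_{t+1}|^2).$$

Now $H(\zeta_t)=h_t-c_t+b_tg+\Delta_t$ and $c_t\ge(h_t-C)/\kappa$. Hence

$$h^-_{t+1}\le\Big(1-\frac{1-\epsilon}\kappa\Big)h_t+\Delta_t+C_\epsilon(1+|w_{t+1}|^2).$$

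Iterate over the epoch and use (9). This proves the first inequality with $\alpha_1=\kappa e^{-(1-\epsilon)\tau_0/\kappa}$, which is below $\bar\alpha$ for small $\epsilon$. The same recursion and $c_t\le h_t+\Delta_t+C$ bound $|z_t|^2$ within an epoch. Iterating over epochs gives (12). ∎

Let $\mathsf P$ be the transition kernel of $\pi_\theta$. The next lemma uses the standard splitting construction [15].

**Lemma 3.** *$\mathsf P$ has an invariant law $\mu$ with all moments. Let $k\ge1$.*

*(a) If $|f|\le W_k$, then $\chi-\mathsf P\chi=f-\mu f$ has a solution with $|\chi|\le CW_k$.*

*(b) If $f$ has polynomial growth, $\nu f=0$ and $f\le\mathsf Pf+\epsilon W_k$ with $\epsilon\ge0$, then $f\le C\epsilon W_k$.*

*Proof.* On $\mathcal C=\{|x|\le1\}\times\{(i^\circ,j^\circ,0)\}$ we have $\mathsf P\ge\epsilon_0\nu$ for some $\epsilon_0>0$. Put $\mathsf N=\mathsf P-\epsilon_0\mathbf 1_{\mathcal C}\otimes\nu$.

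By (12), $\mathsf P^{t}W_k\le W_k/2+C_1$ for a large fixed $t$. By irreducibility and the Gaussian noise, $\mathcal C$ is reached before time $t$ with probability bounded below on $\{W_k\le4C_1\}$. On that set, therefore, $\mathsf N^t1\le1-\epsilon_1$ for some $\epsilon_1>0$. Checking this set and its complement separately gives $\mathsf N^tU\le\rho_1U$ for $U=W_k+2C_1/\epsilon_1$ and some $\rho_1<1$.

Hence $\mathsf G=\sum_{r\ge0}\mathsf N^r$ satisfies $\mathsf GW_k\le CW_k$. Since $\mathsf G(\epsilon_0\mathbf 1_{\mathcal C})=1$, the measure $\nu\mathsf G$ is invariant, and we normalize it to obtain $\mu$. For (a), take $\chi=\mathsf G(f-\mu f)$, which has $\nu\chi=0$. For (b), iterate $f\le\mathsf Nf+\epsilon W_k$. ∎

**Lemma 4.** *The solution in Lemma 1 is unique, and*

$$|g_{\theta+\delta}-g_\theta|\le C|\delta|,\quad|h_{\theta+\delta}-h_\theta|\le C|\delta|W_2,\quad|\Delta_{\theta+\delta}-\Delta_\theta|\le C|\delta|(1+|z|^2). \tag{13}$$

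*For suitable $C_1,C_2$, the functions $\bar g_\theta=g_\theta-C_1|\theta|^2$ and $h_\theta(s)+C_2W_3(s)\bar g_\theta$ are concave in $\theta$.*

*Proof.* Use the action $\pi_\theta(s)$ in the equation for $\theta+\delta$. For $f=h_{\theta+\delta}-h_\theta$, this gives

$$f\le\mathsf Pf-b(g_{\theta+\delta}-g_\theta)+C|\delta|W_2 .$$

Integrate against $\mu$, note that $\mu b\ge1/\tau_1$, and exchange the two parameters. This bounds the difference of the $g$'s. Lemma 3(b) then bounds $f$, and the third estimate follows. Applying the argument to two solutions with $\delta=0$ gives uniqueness.

Next write $\mathsf Df=f_{\theta+\delta}+f_{\theta-\delta}-2f_\theta$. We have $\nabla^2H\preceq CI$, and (13) with Gaussian smoothing gives $|\nabla H_{\theta+\delta}-\nabla H_{\theta-\delta}|\le C|\delta|(1+|y|^2)$. Using $\pi_\theta(s)$ at both $\theta\pm\delta$ therefore yields

$$\mathsf Dh\le\mathsf P\,\mathsf Dh-b\,\mathsf Dg+C|\delta|^2W_3 .$$

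Integration gives $\mathsf Dg\le C|\delta|^2$. For large $C_1$, it follows that $-\mathsf D\bar g\ge|\delta|^2+|\mathsf Dg|$. Lemma 3(b) now gives $\mathsf Dh\le-C_2W_3\,\mathsf D\bar g$. Both functions are continuous and midpoint concave, hence concave. ∎

**Proof of Proposition 1.** Existence, safety and stationarity follow from Lemmas 1–3.

*Cost.* For any policy of finite expected cost, telescoping gives

$$\mathbb E\sum_{t<T_n}c_t=ng+h(s_0)-\mathbb Eh(s_{T_n})+\mathbb E\sum_{t<T_n}\Delta_t . \tag{14}$$

Thus $\pi_\theta$ costs at most $ng+C$. For any other policy, let $k\le n$ be the last index with $\alpha_0\mathbb E|x_{T_k}|^2\le g$, or $k=0$ if there is none. By (14), the first $k$ epochs cost at least $kg-C$. Each of the epochs $k+1,\dots,n-1$ costs at least $g$. Hence $J_n^*\ge ng-C$.

*Uniqueness of the input.* At a differentiability point of $h(\cdot,q)$, put $\lambda=\frac12\nabla h(s)$. For any optimal action put $\lambda^+=\frac12\nabla H(\zeta)$. The envelope and first-order conditions are

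$$\lambda=Qx+A^\top\lambda^+,\qquad Ru+B^\top\lambda^+=0,\qquad y=Ax+Bu. \tag{15}$$

They determine $u$ and $y$ from $(x,\lambda)$. The last two equations hold at every $x$ and give

$$x=A^{-1}\big(y+\tfrac12BR^{-1}B^\top\nabla H(y,q,b)\big). \tag{16}$$

The right side is smooth in $y$. So for fixed $(q,b)$, a non-null set of states produces a non-null set of values $y$. Gaussian convolutions of polynomially bounded functions are real analytic, so an identity between them on such a set holds everywhere.

*Uniqueness of the switching decision.* Suppose both values of $b$ are optimal on a non-null set at $q=(i,j,l)$. By the preceding remark, $H(\cdot,q,0)$ equals $\Psi:=H(\cdot,q,1)-g$ everywhere.

Write $h_l=h(\cdot,i,j,l)$ and $\mathcal T\Psi(x)=\min_u\{c+\Psi(Ax+Bu)\}$. Then $h_l=\mathcal T\Psi$. Backward induction from $h_{\tau_1-1}=\mathcal T\Psi$ gives $h_l\le h_{l+1}\le\mathcal T\Psi$, because switching is allowed at all these steps. Therefore $h_{l+1}=\mathcal T\Psi$, and

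$$\Psi(y)=\mathbb E\,\mathcal T\Psi(y+w)\ge\alpha_0d+\inf\Psi\qquad\text{for all }y.$$

This is impossible. ∎

We will use the following consequence. If decision rules $f$ satisfy $\Delta_\theta(s,f(s))\to0$ pointwise, then $f\to\pi_\theta$ a.e. In particular, (13) gives $\pi_{\theta+\delta}\to\pi_\theta$ a.e. as $\delta\to0$.

### B. Self-excitation (Proof of Theorem 1)

Equations (15) define linear maps $(y,\lambda^+)=S(x,\lambda)$ and $u=U(x,\lambda)$. The last part of Condition 1 in Assumption 2 is the Popov–Belevitch–Hautus test for observability of $(S,U)$. Any two solutions of (15) satisfy

$$x'^\top\lambda-y'^\top\lambda^+=x'^\top Qx+u'^\top Ru. \tag{17}$$

The right side is symmetric, so $S$ preserves the symplectic form $x'^\top\lambda-\lambda'^\top x$.

**Proof of part (a).** Let $\lambda_l(x)=\frac12\nabla h(x,i,j,l)$. Let $\mathcal N_l$ be the space of vectors $\xi$ such that $\xi^\top(x,\lambda_l(x))=0$ for a.e. $x$. An element of $\mathcal N_l$ is determined by its second component, so $\dim\mathcal N_l\le d$. Since $B$ has rank $m$, the map $(x,\lambda)\mapsto(x,u)$ is onto. Degeneracy thus gives a nonzero $\xi\in\mathcal N_0\cap\dots\cap\mathcal N_d$.

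For $l\le\tau_0-2$ no switch is allowed, and hence

$$S(x,\lambda_l(x))=\mathbb E\big(y+w,\ \lambda_{l+1}(y+w)\big). \tag{18}$$

It follows that $S^\top\mathcal N_{l+1}\subset\mathcal N_l$. The $d+1$ vectors $\xi,S^\top\xi,\dots,(S^\top)^d\xi$ therefore lie in $\mathcal N_0$. They are dependent, so they span a nonzero $S^\top$-invariant subspace.

Write its elements as $(-r,p)$. Because $S$ is symplectic, the corresponding pairs $(p,r)$ form an $S$-invariant space $\mathcal U$. On $\mathcal U$, the vector $r$ is a linear function of $p$, and $p^\top\lambda_0(x)=r^\top x$ a.e. Integrating along $p$ gives

$$h(x+\sigma p,i,j,0)=h(x,i,j,0)+2\sigma r^\top x+\sigma^2r^\top p\qquad(\sigma\in\mathbb R). \tag{19}$$

Since $h$ is bounded below, $r^\top p\ge0$ on $\mathcal U$. Along an orbit $(p_t,r_t)$ of $S$ in $\mathcal U$, (17) shows that $r_t^\top p_t$ decreases by at least $\alpha_0|p_t|^2$ at each step. Hence $(p_t,r_t)\to0$.

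Let $K$ be the DARE gain and $F=A+BK$. The identities $P=Q+A^\top PF$ and $RK+B^\top PF=0$, together with (15), give

$$r_t-Pp_t=F^\top(r_{t+1}-Pp_{t+1}).$$

As $F$ is stable, $r=Pp$ on $\mathcal U$. Substitution in (19) proves (a).

**Proof of part (b).** After rescaling the input of mode $j$, replacing $B_j$ by $B_j/\sqrt\vartheta$ is the same as replacing $R_j$ by $\vartheta R_j$. Let $h^\vartheta$ be the resulting solution of (5). The matrix $P_i$ does not change, because $j\ne i$. Define

$$f_\vartheta(x)=\limsup_{r\to\infty}r^{-2}h^\vartheta(rx,i,j,0)-x^\top P_ix .$$

We claim that $f_{\vartheta'}(x)>f_\vartheta(x)$ whenever $\vartheta'>\vartheta$, both plants lie in $\Theta$, and $x\ne0$.

Run the $\vartheta'$-optimal policy from $s_0=(rx,i,j,0)$. By (9) and (16), $|x_t|\le C(1+|x_{t+1}|+|w_{t+1}|)$. Hence $\mathbb E|x_{T_1}|^2\ge r^2|x|^2/C-C$. Now apply (18) in mode $j$. Given $s_{T_1}$, the first $2d$ inputs of epoch 1 have conditional means $US^l(x_{T_1},\frac12\nabla h(s_{T_1}))$, for $l<2d$. Observability and Jensen's inequality yield

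$$\mathbb E\sum_{T_1\le t<T_2}u_t^\top R_ju_t\ge r^2|x|^2/C-C.$$

Telescope the Bellman equality for $\vartheta'$ and the Bellman inequality for $\vartheta$ over $N\ge2\tau_1$ steps of this policy. Bounding the terminal terms by (12), we obtain

$$h^{\vartheta'}(s_0)-h^\vartheta(s_0)\ge\Big(\frac{\vartheta'-\vartheta}C-C\rho^N\Big)r^2|x|^2-CN .$$

Fix $N$ large and let $r\to\infty$. This proves the claim.

Suppose that $\vartheta_1<\vartheta_2<\cdots$ all make $(i,j)$ degenerate. By (a), $f_{\vartheta_k}$ is invariant along some $p_k\neq0$, so $f_{\vartheta_k}(p_k)=0$. Let $E_k=\operatorname{span}(p_1,\dots,p_k)$. We show by induction that $\dim E_k=k$ and $f_{\vartheta_k}\ge0$ on $E_k$.

The case $k=1$ is clear. For the step, $f_{\vartheta_k}>f_{\vartheta_{k-1}}\ge0$ on $E_{k-1}\setminus\{0\}$. Hence $p_k\notin E_{k-1}$, and invariance along $p_k$ extends nonnegativity to $E_k$. Thus there are at most $d$ such values.

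Degeneracy is a Borel condition on $\theta$. Fubini's theorem, with polar coordinates for $B_j$, shows that it holds only on a null set. ∎

### C. Second-order analysis

We use Alexandrov's theorem: a concave function on an open convex set has a second-order Taylor expansion at a.e. point [16]. Define

$$\Lambda_\delta(s)=\min_a\{\Delta_\theta(s,a)+\Delta_{\theta+2\delta}(s,a)\}.$$

Let $W(\zeta)=(1+|y|)^{k_0}$, where $k_0$ is sufficiently large in terms of $d$.

**Lemma 5.** *For a.e. $\theta$ there is a continuous matrix function $M(\zeta)\succeq0$, with $|M|\le CW$, such that the following hold up to errors $o(|\delta|^2)W(\zeta)$:*

*(a) $\int p_\zeta(s)\,\Delta_{\theta+\delta}(s,\pi_\theta(s))\,ds=\frac12\delta^\top M(\zeta)\delta$;*

*(b) $\int p_\zeta(s)\,\Delta_\theta(s,\pi_{\theta+\delta}(s))\,ds=\frac12\delta^\top M(\zeta)\delta$;*

*(c) $\int p_\zeta(s)\,\Lambda_\delta(s)\,ds\ge\delta^\top M(\zeta)\delta$.*

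*Proof.* Let $\psi(s)=(1+|x|)^{-d-4}$. By Lemma 4, the functions $g_\theta$, $\int\psi h_\theta$ and $H_\theta(\zeta)$ are locally differences of concave functions of $\theta$. Choose $\theta$ at which they all have second-order expansions, for every $\zeta$ in a countable dense set. By (13) and the theorems of Rademacher and Fubini, we may also require that $\dot h(s)=\partial_\theta h_\theta(s)$ exist for a.e. $s$. Almost every $\theta$ qualifies, and $|\dot h|\le CW_2$.

Put $r_\delta=h_{\theta+\delta}-h_\theta-\dot h\delta$. Concavity and the expansion of $\bar g$ give $r_\delta\le C|\delta|^2W_3$. Also $\int\psi r_\delta=\mathcal O(|\delta|^2)$, since dominated convergence identifies the linear term. Together these imply $\int\psi|r_\delta|\le C|\delta|^2$.

Consequently $\tilde r_\delta/|\delta|^2$ and its gradient in $y$ are bounded by $C(1+|y|)^{d+4}$. By equicontinuity, the expansion extends from the dense set to every $\zeta$:

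$$H_{\theta+\delta}=H_\theta+\dot H\delta+\tfrac12\delta^\top\ddot H\delta+o(|\delta|^2)(1+|y|)^{d+5}.$$

Here $\dot H(\zeta)=\int p_\zeta\dot h$, and $\ddot H$ is locally Lipschitz with polynomial bounds. Substituting $y+\delta_iz$ for $y$ gives

$$L_{\theta+\delta}=L_\theta+\dot L\delta+\tfrac12\delta^\top\ddot L\delta+o(|\delta|^2),\qquad\dot L\delta=\nabla H^\top\delta_iz+\dot H\delta-b\,\dot g\delta. \tag{20}$$

The coefficients are continuous in $(s,a)$ with polynomial growth, and the remainder is uniform up to a polynomial factor in $|z|$.

For a decision rule $f$ with $|u|\le CW_1$, put $F_f(\delta)=\int p_\zeta(s)\Delta_{\theta+\delta}(s,f(s))\,ds\ge0$. Uniformly in $f$,

$$F_f(\delta)=F_f(0)+v_f^\top\delta+\tfrac12\delta^\top M_f\delta+o(|\delta|^2)W,\qquad M_f=\int p_\zeta\ddot L(\cdot,f)-\ddot H .$$

Set $M=M_{\pi_\theta}$. If $f\to\pi_\theta$ a.e., then dominated convergence gives $|M_f-M|=o(1)W$.

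For (a), $F_{\pi_\theta}$ is nonnegative and vanishes at $0$. So its linear term vanishes and $M\succeq0$.

For (b), take $f=\pi_{\theta+\delta}$. On $[0,2]$, the function $\sigma\mapsto F_f(\sigma\delta)$ is within $o(|\delta|^2)W$ of a quadratic with second derivative $\delta^\top M\delta$. It is nonnegative and vanishes at $\sigma=1$. Evaluating at $1\pm\epsilon$, for arbitrarily small fixed $\epsilon$, shows that the slope of the quadratic at $1$ is $o(|\delta|^2)W$. Evaluating at $0$ gives (b).

For (c), let $f$ attain the minimum defining $\Lambda_\delta$. By (13), $\Lambda_\delta\le C|\delta|W_2$. Hence $f$ has linear growth and tends to $\pi_\theta$ a.e. Therefore

$$F_f(0)+F_f(2\delta)=2F_f(\delta)+\delta^\top M\delta+o(|\delta|^2)W,$$

and $F_f(\delta)\ge0$. ∎

**Proof of Proposition 2.** Stationarity says that $\mu$ has density $\int p_\zeta\,\mu(d\zeta)$. So Lemma 5(b) gives (7) with $\Gamma=\mu M$.

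Suppose $\Gamma=0$. Fix $\delta$, and at the parameter $\theta+\epsilon\delta$ compare $\pi_\theta(s)=(u,b)$ with $(u+\epsilon v,b)$. By (20),

$$\liminf_{\epsilon\to0}\epsilon^{-2}\Delta_{\theta+\epsilon\delta}(s,\pi_\theta(s))\ge-v^\top\nabla_u(\dot L\delta)-\tfrac12v^\top\nabla_u^2L\,v .$$

If $\nabla_u(\dot L\delta)\neq0$, the right side is positive for some $v$. Lemma 5(a) and Fatou's lemma therefore force $\nabla_u(\dot L\delta)=0$, $\mu$-a.e., for all $\delta$.

Take $\delta$ supported on one mode $i$, and let $\Pi_{ij}\Pi_{jk}>0$. Write $\phi_l=\dot h(\cdot,j,k,l)\delta$, and let $\Phi_l$ be its Gaussian convolution. For $l<d$, the condition at $(j,k,l)$ reads $B_j^\top\nabla\Phi_{l+1}=0$. It holds everywhere, by (16) and analyticity. Since $\theta'\mapsto\Delta_{\theta'}(s,\pi_\theta(s))$ is minimized at $\theta$, we have $\dot h=\dot L(\cdot,\pi_\theta)$ a.e. Thus

$$\phi_l(x)=\Phi_{l+1}(A_jx+B_ju)=\Phi_{l+1}(A_jx).$$

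Backward induction shows that $\Phi_1$ is invariant along the ranges of $B_j,A_j^{-1}B_j,\dots,A_j^{1-d}B_j$. These span $\mathbb R^d$, because Condition 1 with $x=0$ implies controllability. Hence $\phi_0$ is constant, for every $k$.

At a step that switches from $i$ to $j$, the function $\dot H\delta$ is therefore constant. Writing $\delta_i=(\delta_A,\delta_B)$, the condition at that step becomes

$$\delta_B^\top\nabla H+B_i^\top\nabla^2H\,\delta_iz=0\qquad\text{for all }\delta_i .$$

For $x\ne0$, choose $\delta_B$ arbitrarily and then $\delta_A$ so that $\delta_iz=0$. This gives $\nabla H=0$ on a non-null set. By analyticity $H$ is constant, contradicting (9). ∎

### D. Policies with small regret

If $\mathcal R_n=\mathcal O(n)$, then $\sum_{k<2n}\mathbb E|x_{T_k}|^2\le Cn$. So some $k\in[n,2n)$ has $\mathbb E|x_{T_k}|^2\le C$. Since $T_k\ge n$, equation (14) gives

$$D_n\le\max_{n\le k<2n}\mathcal R_k+C. \tag{21}$$

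Put $Z_t=\sqrt t\,(\hat\theta_t-\theta)$.

**Lemma 6.** *Let $\theta$ be self-exciting, and let a policy satisfy $D_T=o(T)$. Then $V_t^i/t\to\Sigma_i$ in probability, and $Z_t$ converges in law to $Z\sim\mathcal N(0,\mathcal I_\theta^{-1})$. For every continuous $\Phi$ of compact support,*

$$\frac1{\ln T}\sum_{t=1}^T\frac1t\,\mathbb E\Phi(Z_t,s_t,a_t)\longrightarrow\mathbb E\Phi(Z,s,a), \tag{22}$$

*where $(s,a)\sim\mu$ is independent of $Z$.*

*Proof.* By (12), $|z_t|^2\le X_t+Y_t$ for nonnegative variables with $\sup_t\mathbb EX_t^2<\infty$ and $\sum_{t<T}\mathbb EY_t=o(T)$. Hence

$$\lim_{K\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[|z_t|^2\mathbf 1\{|z_t|>K\}\big]=0. \tag{23}$$

Let $f(s,a)$ be bounded and continuous. Take $\chi$ from Lemma 3(a) for $f(\cdot,\pi_\theta)$, with $k=1$, and set

$$e(s,a)=f(s,a)-\mu f+\tilde\chi(\zeta)-\chi(s).$$

This function has linear growth, is continuous in $a$, and vanishes at $a=\pi_\theta(s)$. By uniqueness of the optimal action,

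$$\sup\{|e(s,a)|:\Delta(s,a)\le\epsilon\}\to0\quad\text{a.e. as }\epsilon\to0,$$

boundedly on bounded sets. For $t\ge1$ the state $s_t$ has density at most one, and $\sum_{t<T}\mathbb P(\Delta_t>\epsilon)=o(T)$. With (23), these facts give $\sum_{t<T}\mathbb E|e(s_t,a_t)|=o(T)$.

The sums of $e$ and of $f-\mu f$ differ by $\chi(s_0)-\chi(s_T)$ and a martingale of variance $\mathcal O(T)$. Thus $T^{-1}\sum_{t<T}f(s_t,a_t)\to\mu f$ in $L^1$. By (23), this extends to quadratic $f$, which proves $V_t^i/t\to\Sigma_i$.

Consider the martingales $\sum_{r<t}w_{r+1}z_r^\top\mathbf 1\{\text{mode }i\}$. Their normalized conditional covariances converge, and (23) gives the Lindeberg condition. By the martingale functional central limit theorem [17], they converge jointly, after rescaling, to a Brownian motion with covariance $\mathcal I_\theta$. Hence $Z_T$ converges in law to $Z$. Moreover, the oscillation of $Z_t$ over $[T,(1+\epsilon)T]$ tends to zero in probability as $T\to\infty$ and then $\epsilon\to0$.

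On such a block we may therefore replace $Z_t$ by $Z_T$ in $\Phi$. Apply the law of large numbers just proved at both ends of the block, and to a finite net of values of the first argument. The block average of $\mathbb E\Phi(Z_t,s_t,a_t)$ then tends to $\mathbb E\Phi(Z,s,a)$ in the same iterated limit. Summing over consecutive blocks gives (22). ∎

**Proof of Corollary 1.** If $\mathcal R_n=o(n)$, then (21) and Lemma 6 give $V_t^i/t\to\Sigma_i\succ0$. A fixed gain keeps $V_t^i$ singular, a contradiction. ∎

### E. Stability analysis (Proof of Theorem 2)

Call an event indexed by $t$ *negligible* if its probability is $\mathcal O(t^{-K})$ for every $K$. Guarded epochs contract. Greedy epochs start with $|x_T|\le T$, have bounded length and use truncated inputs. Hence, for $t\ge1$,

$$|z_t|\le Ct^C\Big(1+\max_{r\le t}(|w_r|+|\eta_r|)\Big).$$

Negligible events thus contribute $\mathcal O(t^{-K})$, for every $K$, to any moment of $z_t$ or $\Delta_t$.

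We use the self-normalized bound [18, Theorem 1]. For adapted regressors $z_r$ with Gram matrix $V_t$ and conditionally standard Gaussian scalars $\xi_{r+1}$, with probability at least $1-\epsilon$ and for all $t$,

$$\Big|(I+V_t)^{-1/2}\sum_{r<t}\xi_{r+1}z_r\Big|^2\le\ln\det(I+V_t)+2\ln(1/\epsilon).$$

Apply it to each mode and coordinate with $\ln(1/\epsilon)=\ln^2t$. Outside a negligible event,

$$\underline\lambda_t\ge1\quad\Longrightarrow\quad|\hat\theta_t-\theta|^2\le C\ln^2t/\underline\lambda_t . \tag{24}$$

Call an epoch starting at $T$ *bad* if it is greedy and uses an estimate with error above $T^{-1/5}$. By (24), the event that a bad epoch starts at $T$ is negligible.

Consider a greedy epoch that is not bad and starts after a sufficiently large deterministic time $t_*$. Its estimates lie in $\Theta$ and the truncation is inactive. By (13), $\Delta_t\le CT^{-1/5}W_2(s_t)$, so the term $\Delta^{(k)}$ can be absorbed in (11). This gives

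$$|x_{T_{k+1}}|^2\le\bar\alpha|x_{T_k}|^2+CN_k,\qquad\sum_{T_k\le t<T_{k+1}}|z_t|^2\le C(|x_{T_k}|^2+N_k). \tag{25}$$

By Condition 2, guarded epochs also satisfy (25), once $N_k$ includes the terms $|\eta_t|^2$. The safety claim follows with

$$\varepsilon_k=\mathbb E\big[|x_{T_{k+1}}|^2\,\mathbf 1\{\text{epoch }k\text{ is bad or }T_k\le t_*\}\mid\mathcal F_{T_k}\big].$$

These variables have summable expectations, and Markov's inequality gives the high-probability statement.

Outside a negligible event, no epoch meeting $[t/4,t]$ is bad. Iterating (25) from the polynomial bound gives, again outside a negligible event and for some $\rho<1$,

$$|z_r|^2\le C\sum_{r'\le r+\tau_1}\rho^{r-r'}(1+|w_{r'}|^2+|\eta_{r'}|^2),\qquad t/3\le r\le t. \tag{26}$$

This bounds all moments. ∎

### F. Regret upper bound (Proof of Theorem 3)

Let $\theta$ be self-exciting and satisfy Lemma 5.

*Growth of information.* Fix $(i,j)$ with $\Pi_{ij}>0$. Self-excitation, compactness of the unit sphere and the a.e. convergence $\pi_{\theta'}\to\pi_\theta$ give a ball $\mathcal B\subset\mathbb R^d$, a neighborhood of $\theta$ and $\epsilon_0>0$ with the following property. For each unit vector $v$ there is $l\le d$ such that, for all $\theta'$ in the neighborhood, $\pi_{\theta'}$ produces $|v^\top z|\ge\epsilon_0$ at $(i,j,l)$ on a subset of $\mathcal B$ of measure at least $\epsilon_0$.

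Fix $v$ and its $l$. Call a time $r\in[t/2,t)$ *eligible* if:

- $q_r=(i,j,l)$;
- $|y_{r-1}|\le K$;
- either $\underline\lambda_{r-1}<\sqrt{r-l}$ or $\hat\theta_{r-1}$ lies in the neighborhood.

Outside a negligible event, the first condition holds at a fixed positive fraction of the times. This follows from exponential concentration for the finite request chain and a union bound over the first epoch in the window. By (26) and Gaussian concentration, $\sum_{t/3\le r\le t}|z_r|^2\le Ct$ outside a negligible event, so the second condition fails at most $Ct/K^2$ times. The third follows from (24). For large $K$ there are thus at least $t/C$ eligible times, outside a negligible event.

Eligibility is determined by $q_r$ and the history up to $a_{r-1}$. Given these, $x_r\sim\mathcal N(y_{r-1},I)$. For large $t$, the type of the epoch does not depend on which $x_r\in\mathcal B$ occurs. At an eligible time, therefore, $|v^\top z_r|\ge\epsilon_1$ with conditional probability at least $\epsilon_1$, for some $\epsilon_1>0$ independent of $v$. In a greedy epoch this follows from the property above. In a guarded epoch it follows from the nondegeneracy of $(x_r,K_i^0x_r+\eta_r)$.

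Azuma's inequality gives $\sum(v^\top z_r)^2\ge t/C$ over the mode-$i$ times in the window, outside a negligible event. Since the Gram matrix of the window has norm at most $Ct$, a finite net extends this bound to all unit $v$. Hence $\{\underline\lambda_t<t/C\}$ is negligible.

The event $\{|x_t|>t\}$ is negligible by Theorem 2. So the event that time $t$ belongs to a guarded epoch is negligible, and the expected number of guarded epochs is finite.

*The constant.* Let $\mathcal G_t=\{\underline\lambda_t\ge t/C,\ |\hat\theta_t-\theta|\le t^{-1/5}\}$. Its complement is negligible. Burkholder's inequality and Theorem 2 bound every moment of $Z_t\mathbf 1_{\mathcal G_t}$. Outside a negligible event, $a_{t+1}=\pi_{\hat\theta_t}(s_{t+1})$. Conditioning on the history up to $a_t$ and applying Lemma 5(b), we get

$$t\,\mathbb E\Delta_{t+1}=\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal G_t}Z_t^\top M(\zeta_t)Z_t\big]+o(1).$$

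Thus $D_T=\mathcal O(\ln T)$, and Lemma 6 applies. The moment bounds allow us to remove the restriction to compact support in (22). We obtain

$$D_T/\ln T\to\tfrac12\mathbb E[Z^\top\Gamma Z]=c_*(\theta).$$

Finally, $\mathbb E|x_{T_n}|^2$ is bounded by Theorem 2. So (14) gives $D_n-C\le\mathcal R_n\le D_{\tau_1n}+C$. ∎

### G. Regret lower bound (Proof of Theorem 4)

Suppose the claim fails on a set of positive measure. By (21), there are a compact set $E\subset\Theta$ of positive measure, $\epsilon_0>0$ and $t_*$ such that

$$D_T(\theta)\le(c_*(\theta)-\epsilon_0)\ln T\qquad(\theta\in E,\ T\ge t_*). \tag{27}$$

After shrinking $E$, Lemmas 5 and 6 apply at each of its points, and $c_*$ and $M_\theta/W$ are uniformly bounded on it.

*Reflection.* Let $\omega$ consist of the learner's random seed and the history up to $a_t$. When $\underline\lambda_t>0$, the likelihood of $\omega$ is proportional, as a function of $\theta$, to

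$$\exp\Big(-\tfrac12\sum_i\operatorname{Tr}\big[(\theta_i-\hat\theta_{t,i})V_t^i(\theta_i-\hat\theta_{t,i})^\top\big]\Big).$$

On this event, the reflection $\theta\mapsto\theta^*=2\hat\theta_t-\theta$ therefore preserves the measure $d\theta\,\mathbb P_\theta(d\omega)$. The set $\mathcal A_t=\{\underline\lambda_t>0,\ \theta\in E,\ \theta^*\in E\}$ is invariant under it. We claim that

$$\int_E\mathbb P_\theta(\mathcal A_t^c)\,d\theta\to0. \tag{28}$$

By Lemma 6, up to an error that is small for large $K$, we may assume that $0\prec V_t^i\preceq KtI$ and $|Z_t|\le K$. Let $\mathcal B$ be the ball of radius $K/\sqrt t$ about $\hat\theta_t$. It contains $\theta$ and lies in the ball of twice that radius about $\theta$. Fix $\epsilon\in(0,\frac12)$. By Lebesgue's density theorem [16], except for a set of $\theta\in E$ whose measure tends to zero, the complement of $E$ occupies at most a fraction $\epsilon$ of $\mathcal B$.

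The likelihood varies on $\mathcal B$ by a factor of at most $e^{K^3/2}$. For each such $\omega$, the likelihood mass of $\{\theta\in\mathcal B:\theta^*\notin E\}$ is thus at most $2\epsilon e^{K^3/2}$ times that of $\mathcal B\cap E$. Integration over $\omega$ bounds this contribution by $2\epsilon e^{K^3/2}\operatorname{vol}(E)$. Letting $t\to\infty$, then $\epsilon\to0$, then $K\to\infty$ proves (28).

*Two-point bound.* Given $\omega$, the next action is $f_\omega(s_{t+1})$, where the rule $f_\omega$ does not depend on the plant. Put

$$\ell(\theta)=\int p_{\zeta_t(\theta)}(s)\,\Delta_\theta(s,f_\omega(s))\,ds,$$

so that $\mathbb E_\theta\ell(\theta)=\mathbb E_\theta\Delta_{t+1}$. With $\delta=Z_t/\sqrt t$ we have $\theta^*=\theta+2\delta$. On $\mathcal A_t$, therefore,

$$\ell(\theta)+\ell(\theta^*)\ge\int\min\{p_{\zeta_t(\theta)},p_{\zeta_t(\theta^*)}\}\,\Lambda_\delta .$$

Let $\varphi(Z,s,a)\in[0,1]$ be continuous with compact support. On its support, the two Gaussian means differ by $\mathcal O(|\delta|)$. Within distance $|\delta|^{-1/2}$ of the first mean, the ratio of the densities is $1+\mathcal O(|\delta|^{1/2})$. The remaining region contributes $o(|\delta|^2)$ to $\int p_{\zeta_t(\theta)}\Lambda_\delta$. Lemma 5(c) now gives

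$$t\,[\ell(\theta)+\ell(\theta^*)]\ge\varphi(Z_t,s_t,a_t)\,Z_t^\top M_\theta(\zeta_t)Z_t-o(1).$$

For each $\theta$ the error is deterministic. It may be taken uniformly bounded on $E$, because the left side is nonnegative and the main term is bounded.

Reflection invariance, (28) and dominated convergence yield

$$t\int_E\mathbb E_\theta\Delta_{t+1}\,d\theta\ge\frac12\int_E\mathbb E_\theta\big[\varphi\,Z_t^\top M_\theta(\zeta_t)Z_t\big]\,d\theta-o(1).$$

Divide by $t$, sum over $t<T$, apply (22), and then let $\varphi\uparrow1$. We obtain

$$\liminf_{T\to\infty}\frac1{\ln T}\int_ED_T(\theta)\,d\theta\ge\int_Ec_*(\theta)\,d\theta,$$

which contradicts (27). ∎
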